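# Binary Response Forecasting with Nearly Integrated Errors: Efficient Inference from Turning Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the factor-augmented binary response model when its latent error has an autoregressive root at or near one, so that the outcome changes state only about $\sqrt T$ times in $T$ periods. The usual probit and logit estimators are then inconsistent, even for the direction of the coefficient vector. We show that the coefficients can nevertheless be estimated. The likelihood that treats the error as a random walk is log-concave and locally asymptotically mixed normal, and its information is a fixed matrix times the number $K_T$ of turning points. Its maximizer is asymptotically normal at rate $\sqrt{K_T}$, gives chi-squared tests whatever the local-to-unity parameter, and attains the local minimax bound at the unit root. Estimating the factors costs nothing if $\sqrt T/N\to0$. The squared errors of the forecast probabilities, summed over $T$ out-of-sample periods, remain bounded.

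## 1 Introduction

Factor-augmented regression summarizes many predictors by a few principal components (Stock and Watson, 2002; Bai and Ng, 2006). Cheng, Cong, Liu and Yang (2025) carry this method over to binary outcomes and apply it to U.S. recessions. They maximize a static likelihood and prove $\sqrt T$-asymptotic normality. As in Poirier and Ruud (1988), the latent error may be serially correlated, provided that it is stationary and weakly dependent.

Recession data suggest a different approximation. Under stationarity, the number of changes of state grows in proportion to $T$. The sample of Cheng et al. has 780 months and only 18 turning points. A Gaussian random walk of the same length, started at zero, changes sign $\sum_{t=2}^{780}\pi^{-1}\arcsin t^{-1/2}\approx17$ times on average. In a linear model, an error this persistent produces a spurious regression (Granger and Newbold, 1974; Phillips, 1986), and the remedy is to difference the data. A latent index cannot be differenced. Riddel (2000) documents spurious probit regressions by simulation, but we know of no theory showing whether the coefficients can still be estimated, or how well.

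We answer this question for the model

$$y_{t+h}=1\{\beta_0+\beta_w^\top w_t+\beta_f^\top f_t-\epsilon_{t+h}\ge0\},\qquad x_{it}=\lambda_i^\top f_t+e_{it},\tag{1.1}$$

$$\epsilon_t=(1-c/T)\epsilon_{t-1}+\nu_t .\tag{1.2}$$

Here $w_t\in\mathbb R^p$ is observed, $f_t\in\mathbb R^{d_0}$ is latent, $i=1,\dots,N$, and $c$ is unknown.

The closest theory is that of Park and Phillips (2000), extended to multiple choices by Phillips, Jin and Hu (2007) and to factor panels by Kong, Wu and Ye (2025). These papers have integrated regressors but serially independent errors, so the likelihood is a product of scalar probabilities. Under (1.2) it is the probability of a $T$-dimensional orthant. Chauvet and Potter (2005) fit recession probits with an autoregressive latent variable by Bayesian simulation. Bykhovskaya and Duffy (2025) treat a Tobit model with a local unit root, where the level of the process is observed when it is uncensored. Classical likelihood theory for hidden Markov models (Bickel, Ritov and Rydén, 1998) uses an ergodic chain and exponential forgetting by the filter. Our hidden state is not ergodic, and the outcome can remain constant for a positive fraction of the sample.

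Our proof rests on a structural fact: the observed information is a sum of terms $\omega_{st}(z_t-z_s)(z_t-z_s)^\top$ with nonnegative weights, apart from a term due to the initial condition. Here $z_t$ is the regressor vector. This lets us bound the information one time scale at a time. Combined with the Brascamp–Lieb inequality, it also controls the information gained by revealing the error on a sparse grid. Comparison with such an augmented experiment follows an idea of Gloter and Jacod (2001), and the missing-information identity goes back to Louis (1982). Our occupation-time calculation is of the kind used by Jacod (1998) and Wang and Phillips (2009).

The paper makes three contributions. (i) We prove that the static estimator is inconsistent, while least squares in first differences recovers the direction of the coefficients. (ii) We establish local asymptotic mixed normality (LAMN), and derive an efficient estimator and standard tests. The effective sample size is the number of turning points. (iii) We show that the resulting forecasts have bounded cumulative squared error relative to the infeasible optimal forecasts.

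Section 2 presents the estimator and the theorems, and Section 3 concludes. Proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm, $\rho_{\min}$ for the smallest eigenvalue, and $\Delta$ for the first difference. The $\mathcal N(0,s)$ density is $\varphi_s$, and $\operatorname{osc}(b,I)=\max_{s,t\in I}\|b_t-b_s\|$. The constant $C$ may change from line to line.

## 2 Estimation and asymptotic theory

### 2.1 Model and estimation

Shift the dates of $y$ and $\epsilon$ by $h$, and put $z_t=(w_t^\top,f_t^\top)^\top$ and $\beta=(\beta_w^\top,\beta_f^\top)^\top$. The model becomes

$$y_t=1\{S_t\le\beta^\top z_t\},\qquad S_t=\epsilon_t-\beta_0,\qquad t=1,\dots,T.$$

The predictors form the $T\times N$ matrix $X=F\Lambda^\top+E$, with rows $X_t^\top$. We take $d_0$ as known. The number of turning points and its normalized version are

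$$K_T=\sum_{t=2}^T|\Delta y_t|,\qquad \bar K_T=K_T/\sqrt T .$$

**Step 1: Principal components.** Let $\tilde\Lambda$ be $\sqrt N$ times the leading $d_0$ orthonormal eigenvectors of $X^\top X$. Set $\tilde f_t=\tilde\Lambda^\top X_t/N$ and $\tilde z_t=(w_t^\top,\tilde f_t^\top)^\top$.

**Step 2: Random-walk likelihood.** Let $g$ be the density of $\nu_t$. Use the working model $S_0\sim\mathcal N(0,T)$, $S_t=S_{t-1}+\nu_t$. For a *barrier* $b\in\mathbb R^T$, let $P_b$ be the law of $(1\{S_t\le b_t\})_{t\le T}$ in this model. Define

$$\tilde\ell(\gamma)=\log P_{\gamma^\top\tilde z}(y),\qquad \widehat\beta=\arg\max_\gamma\tilde\ell(\gamma),$$

with $\widehat\beta=0$ if there is no maximizer. The function $\tilde\ell$ is concave by Lemma A.1. It is computed by scalar convolutions, since $P_b(y)=\int\pi_T$, where

$$\pi_0=\varphi_T,\qquad \pi_t(s)=(\pi_{t-1}*g)(s)\,1\big\{1\{s\le b_t\}=y_t\big\}.$$

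**Step 3: Predicted probabilities.** Suppose that $y_1,\dots,y_{t-h^*}$ are known when $y_t$ is forecast, where the fixed integer $h^*\ge1$ is the horizon plus the publication delay. Compute $\tilde z_t$ for $t>T$ with the same $\tilde\Lambda$, and set

$$\widehat p_t=P_{\widehat\beta^\top\tilde z}(y_t=1\mid y_1,\dots,y_{t-h^*}).$$

Neither $c$ nor $\beta_0$ is estimated.

### 2.2 Asymptotic theory

**Assumption 1.**

1. Equation (1.2) holds with $c\in\mathbb R$. The $\nu_t$ are i.i.d. with mean zero, variance one and known density $g=e^{-V}$, where $V\in C^2$ and $0<V''\le\kappa$.
2. $\beta_0=O(\sqrt T)$, and $\epsilon_0$ is independent of $\{\nu_t\}$. The density of $S_0/\sqrt T$ converges in $L^1$ to a strictly positive density.
3. $\{\epsilon_t\}$ is independent of $\{z_t,e_{it}\}$.

Both normal and logistic innovations are allowed. The scaling in part 2 arises when a stationary Gaussian AR(1) error with unit variance has root $1-c/T$ and the latent equation is divided by the innovation standard deviation. A known error law and strict exogeneity are also assumed by Cheng et al. (2025).

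**Assumption 2.**

1. $\Delta z_t=T^{-1}\Gamma z_{t-1}+v_t$ for a fixed matrix $\Gamma$. The sequence $\{v_t\}$ is strictly stationary and $\alpha$-mixing with mean zero, and $\Sigma_v=\mathbb Ev_tv_t^\top$ is positive definite.
2. $\|z_0\|_8\le C\sqrt T$, and $\|v_1+\dots+v_n\|_8\le C\sqrt n$ for all $n$.
3. $T^{-1/2}(z_0,\sum_{t\le Tr}v_t)\xrightarrow{D}(Z_0,B(r))$ as a process, where $B$ is a possibly degenerate Brownian motion independent of $Z_0$.

Thus $T^{-1/2}z_{\lfloor Tr\rfloor}$ converges to $Z(r)=Z_0+\Gamma\int_0^rZ+B(r)$. Because $B$ may be degenerate, the observed regressors can be stationary, integrated or cointegrated, and need not be classified.

**Assumption 3.** The loadings are nonrandom and bounded, and $\Lambda^\top\Lambda/N$ has a positive definite limit. The factor block of $B$ is nondegenerate, $\max_t\sum_{i,j}|\mathbb Ee_{it}e_{jt}|\le CN$, and $\sqrt T/N\to0$.

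As in Bai (2004), the idiosyncratic errors are of the same order as the factor innovations. Put $H=\Lambda^\top\tilde\Lambda/N$, $\tilde H=\operatorname{diag}(I_p,H^{-1})$ and $\hat z_t=\tilde H^\top\tilde z_t$.

**Lemma 2.1.** *Let Assumptions 2 and 3 hold. Then $H$ and $H^{-1}$ are $O_P(1)$, and*
$$\sum_t\|\hat z_t-z_t\|^2=O_P(T/N+1)=o_P(\sqrt T).$$

Let $\mathbb P$ be the true law, and let $\mathbb P^*$ be the special case $c=0$, $S_0\sim\mathcal N(0,T)$. Let $\mathcal W$ be a standard Brownian motion with a $\mathcal N(0,1)$ starting point, independent of $Z$. Write $L$ for the occupation density at zero of $\mathcal U=\beta^\top Z-\mathcal W$ over $[0,1]$, and put $\mu=\mathbb E|\beta^\top v_1-\nu_1|$.

**Lemma 2.2.** *Let Assumptions 1 and 2 hold. Then $\liminf\mathbb P(K_T\ge1)>0$ and, given $K_T\ge1$, both $\bar K_T$ and $1/\bar K_T$ are $O_P(1)$. Under $\mathbb P^*$,*
$$(\bar K_T,1\{K_T\ge1\})\xrightarrow{D}(\mu L,1\{L>0\}).$$

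A sample may contain no turning point, so the results on estimators condition on the observable event $K_T\ge1$. We first consider the static estimator and the rescaled least-squares coefficient

$$\bar\beta=\Big(\frac1T\sum_t\Delta\tilde z_t\Delta\tilde z_t^\top\Big)^{-1}\frac1{K_T}\sum_t\Delta\tilde z_t\Delta y_t .$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) Suppose that $\beta^\top B$ is nondegenerate. There is $\delta>0$ such that, with probability at least $\delta$ for all large $T$, we have $K_T\ge1$ and the following holds. Every static probit or logit coefficient $(\gamma_0,\gamma)$ that fits better than an intercept alone, including the maximizer if it exists, has angle at least $\delta$ between $\tilde H^{-1}\gamma$ and $\beta$.*

*(b) Given $K_T\ge1$, $\tilde H^{-1}\bar\beta\xrightarrow{P}\beta/\mu$.*

The estimator $\bar\beta$ does not use $g$. Our main result describes all the information in the sample. Let $\ell(\gamma)=\log P_{\gamma^\top z}(y)$ be the log-likelihood with the true factors, and put $\beta_\theta=\beta+T^{-1/4}\theta$ and $\xi_T=T^{-1/4}\nabla\ell(\beta)$.

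**Theorem 2.** *Let Assumptions 1–3 hold. There is a nonrandom positive definite matrix $\mathcal J$, depending only on $g$, $\beta$ and the law of $\{v_t\}$, such that, uniformly over $\theta$ in compact sets,*

$$\ell(\beta_\theta)-\ell(\beta)=\theta^\top\xi_T-\tfrac12\bar K_T\,\theta^\top\mathcal J\theta+o_P(1),\qquad \tilde\ell(\tilde H\beta_\theta)=\ell(\beta_\theta)+o_P(1).$$

*The pair $(\bar K_T,\xi_T)$ is tight, and every weak limit $(K,\xi)$ satisfies $\xi\mid K\sim\mathcal N(0,K\mathcal J)$.*

Each turning point therefore carries information $\mathcal J$. The faster rate $T^{3/4}$, which Park and Phillips (2000) find in some directions under independent errors, disappears.

For standard errors, let $\iota_i$ be $K_T^{-1/2}$ times the $i$th coordinate vector, and define

$$\widehat{\mathcal J}_{ij}=\tilde\ell(\widehat\beta+\iota_i)+\tilde\ell(\widehat\beta+\iota_j)-\tilde\ell(\widehat\beta+\iota_i+\iota_j)-\tilde\ell(\widehat\beta).$$

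**Theorem 3.** *Let Assumptions 1–3 hold, and condition on $K_T\ge1$.*

*(a) We have*
$$\sqrt{K_T}\,(\tilde H^{-1}\widehat\beta-\beta)\xrightarrow{D}\mathcal N(0,\mathcal J^{-1}),\qquad \tilde H^\top\widehat{\mathcal J}\tilde H\xrightarrow{P}\mathcal J .$$

*(b) The likelihood ratio statistic based on $\tilde\ell$ converges to $\chi^2_r$ under $r$ true, linearly independent linear restrictions on $\beta_w$. Under $\beta_f=0$, the statistic for that hypothesis converges to $\chi^2_{d_0}$.*

*(c) Let $\Upsilon\ge0$ be a bounded, continuous, symmetric and quasi-convex loss. Every estimator $\check\beta$, even one that observes the factors, satisfies*

$$\lim_{R\to\infty}\liminf_{T\to\infty}\sup_{\|\theta\|\le R}\mathbb E^*_{\beta_\theta}\big[\Upsilon\big(T^{1/4}(\check\beta-\beta_\theta)\big)\,\big|\,K_T\ge1\big]\ \ge\ \mathbb E\big[\Upsilon\big((\mu L\mathcal J)^{-1/2}\mathcal Z\big)\,\big|\,L>0\big],$$

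*where $\mathcal Z$ is standard normal and independent of $L$. The bound is attained by $\tilde H^{-1}\widehat\beta$.*

The limits in (a) and (b) do not involve $c$, $\Gamma$, $\beta_0$ or the initial distribution, although the working model misspecifies the error process.

Finally, let $p_t=\mathbb P(y_t=1\mid z,y_1,\dots,y_{t-h^*})$. This is the forecast of someone who knows the factors and every parameter.

**Theorem 4.** *Let Assumptions 1–3 hold for $t\le2T$, with Steps 1 and 2 applied to $t\le T$. Given $K_T\ge1$,*

$$\sum_{t=T+h^*}^{2T}(\widehat p_t-p_t)^2=O_P(1).$$

## 3 Conclusion

When the latent error is nearly integrated, the static binary regression is spurious, but its coefficients remain estimable. A concave random-walk log-likelihood recovers them at a rate set by the number of turning points, supports standard tests, and gives forecasts with bounded cumulative error.

The results have limits. The efficiency bound is proved in the unit-root model $\mathbb P^*$. Inference requires a known innovation density and a root within $O(1/T)$ of one, and we do not claim uniformity over stationary roots. We have not examined finite-sample accuracy, which matters when only a few cycles are observed.

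## A Appendix

### A.1 Lemmas and proofs

Lemmas A.1–A.4 are finite-sample statements about the working model with a nonrandom barrier $b$. Their constants do not depend on $T$, $b$ or any window length. We later apply them conditionally on $(z,X)$. Lemmas A.5–A.7 supply the limit theory.

Every $S_t$ in the working model has density at most $T^{-1/2}$. Write $\mathcal L(b)=\log P_b(y)$, let $\partial_\psi$ be the derivative in direction $\psi$, and put

$$I_b(\psi)=\mathbb E_b(\partial_\psi\mathcal L)^2=-\mathbb E_b\partial_\psi^2\mathcal L .$$

By the Cauchy–Schwarz inequality,

$$\sum_y|P_{b+\psi}(y)-P_b(y)|\le\int_0^1I_{b+\tau\psi}(\psi)^{1/2}\,d\tau .\tag{A.1}$$

Continue the walk beyond $T$ without observing it. A *window* is a set $W=\{a,\dots,a+m\}$ with $a\ge0$, and $W^\circ$ denotes its interior dates up to $T$. Let $e^{l_W}$ be the density of $(S_{a+m},y_{W^\circ})$ given $S_a$. As a function of $x=(S_a,b_{a+1},\dots,b_{a+m-1},S_{a+m})$,

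$$e^{l_W(x)}=\int\prod_{t=a+1}^{a+m}g(\Delta x_t-\Delta u_t)\,du_{a+1}\cdots du_{a+m-1},\qquad u_a=u_{a+m}=0 .\tag{A.2}$$

The integral is over $u_t\ge0$ if $y_t=1$ and $u_t<0$ if $y_t=0$. At interior dates $t>T$, $u_t$ is unrestricted and $x_t$ is immaterial. The functions $g$, $g'$ and $g''$ decay exponentially, so $l_W$ and $\mathcal L$ are $C^2$ and may be differentiated under the integral.

For an integer $M\ge2$, call $\{0,M,2M,\dots,T\}$ the *grid*, and call the values of $S$ there the *skeleton*. Let $d(t)$ be the distance from $t$ to the grid. Define the *blocks* $W_j=\{jM,\dots,(j+1)M\}$ and $\mathcal L^+=\sum_jl_{W_j}$. We write as if $M$ divided $T$. Otherwise the last block is shorter, and for fixed $M$ its contribution to every normalized sum below vanishes as $T\to\infty$.

**Lemma A.1.** *There are nonnegative weights, not depending on $\psi$, such that for all $\psi$*

$$-\partial^2_\psi l_W=\sum_{s<t\text{ in }W}\omega^W_{st}(\psi_t-\psi_s)^2\le\kappa\|\Delta\psi\|^2,$$

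$$-\partial_\psi^2\mathcal L=\sum_{s<t}\omega_{st}(\psi_t-\psi_s)^2+\sum_t\omega_t\psi_t^2,\qquad \mathbb E_b\sum_t\omega_t\le\frac1T .$$

**Lemma A.2.** *Let $\psi$ vanish at the endpoints of $W$ and outside $W$. Let $D$ be the distance from $S_a$ to $[\min_{W^\circ}b,\max_{W^\circ}b]$. Then $\mathbb E_b[\partial_\psi l_W\mid S_a,S_{a+m}]=0$ and, for $r\ge1$,*

$$\mathbb E_b\big[|\partial_\psi l_W|^r\mid S_a\big]\le C_r\|\Delta\psi\|^re^{-D/(C\sqrt m)},$$

$$\mathbb E_b|\partial_\psi\mathcal L|^r\le\mathbb E_b|\partial_\psi l_W|^r\le C_r\|\Delta\psi\|^r\,\frac{\sqrt m+\operatorname{osc}(b,W^\circ)}{\sqrt T}.$$

**Lemma A.3.** *Let $n$ range over $1,2,4,\dots$, and let $I_{nj}=[(j-4)n,(j+2)n]\cap[1,T]$. For all $b$ and $\psi$,*

*(a)* $\displaystyle I_b(\psi)\le CT^{-1/2}\sum_t\psi_t^2$;

*(b)* $\displaystyle I_b(\psi)\le\frac{\max_t\psi_t^2}{T}+\frac C{\sqrt T}\sum_n\sum_{1\le j\le T/n}\frac{\operatorname{osc}(\psi,I_{nj})^2}{n}\big\{\sqrt n+\operatorname{osc}(b,I_{nj})\big\}$.

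**Lemma A.4.** *If $\psi$ vanishes on the grid, then, with $n$ dyadic,*

$$\mathbb E_b(\partial_\psi\mathcal L^+-\partial_\psi\mathcal L)^2\le\frac C{\sqrt T}\sum_j\big\{\sqrt M+\operatorname{osc}(b,W_j)\big\}\sum_{n\le M}\frac1n\max_{t\in W_j,\ d(t)<2n}\psi_t^2 .$$

The remaining lemmas use Assumptions 1 and 2. Put $b^0=\beta^\top z$ and $U_t=b_t^0-S_t$. Let $\boldsymbol\nu_j$ and $\mathbf v_j$ collect $\nu_t$ and $\Delta z_t$ over $jM<t\le(j+1)M$.

**Lemma A.5.** *Fix $M$. Suppose that a measurable function $G$ satisfies*

$$\|G(u,\boldsymbol\nu_0,\mathbf v)\|_2\le C(1+\|\mathbf v\|)^2\exp\{-(|u|-C\|\mathbf v\|)_+/C\},\tag{A.3}$$

*and that $\bar G(\mathbf v)=\int\mathbb EG(u,\boldsymbol\nu_0,\mathbf v)\,du$ is continuous. Put $\mu_G=\mathbb E\bar G(v_1,\dots,v_M)$. Under $\mathbb P^*$,*

$$\frac1{\sqrt T}\sum_jG(U_{jM},\boldsymbol\nu_j,\mathbf v_j)=\frac{\mu_G}{M\mu}\bar K_T+o_P(1),\qquad (T^{-1/2}U_{\lfloor T\cdot\rfloor},\bar K_T)\xrightarrow{D}(\mathcal U,\mu L).$$

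**Lemma A.6.** *The sequences $\mathbb P$ and $\mathbb P^*$ are mutually contiguous.*

Let $\bar z$ be the linear interpolation of $z$ between grid points, and put $\zeta=z-\bar z$. Let $\mathcal S$ be the $\sigma$-field generated by $z$ and the skeleton. For $\psi=T^{-1/4}\theta^\top\zeta$, define

$$\theta^\top\xi_{T,M}=\partial_\psi\mathcal L^+(b^0),\qquad \sigma_{T,M}^2=\mathbb E^*[(\theta^\top\xi_{T,M})^2\mid\mathcal S].$$

**Lemma A.7.** *There are symmetric matrices $\mathcal J_M$, depending only on $M$, $g$, $\beta$ and the law of $\{v_t\}$, such that, for fixed $M$ and $\theta$,*

*(a)* $\sigma^2_{T,M}=\bar K_T\theta^\top\mathcal J_M\theta+o_P(1)$;

*(b)* $\mathcal L^+(b^0+\psi)-\mathcal L^+(b^0)=\theta^\top\xi_{T,M}-\sigma^2_{T,M}/2+o_P(1)$;

*(c) under $\mathbb P$, $\mathbb E\big[\phi(\bar K_T)\{e^{\mathrm i\theta^\top\xi_{T,M}}-e^{-\sigma^2_{T,M}/2}\}\big]\to0$ for every bounded continuous $\phi$.*

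*Moreover, (d) $\liminf_{M\to\infty}\rho_{\min}(\mathcal J_M)>0$.*

**Proof of Lemma A.1.** A nonnegative function $q$ is called MTP$_2$ if $q(x\vee x')q(x\wedge x')\ge q(x)q(x')$, with maxima and minima taken coordinatewise. This property is preserved by products and by integrating out coordinates (Karlin and Rinott, 1980, Section 3). A log-concave function of the difference of two coordinates is MTP$_2$. This covers $g(s_t-s_{t-1})$ and the indicators of $\{s_t\le b_t\}$ and $\{s_t>b_t\}$.

Hence $e^{l_W}$ is MTP$_2$ in $x$, so $\omega^W_{st}=\partial^2l_W/\partial x_s\partial x_t\ge0$ for $s\ne t$. Adding a constant to every coordinate leaves $l_W$ unchanged, so each row of its Hessian sums to zero. This gives the first identity.

Let $\Xi=-\sum_tV'(\nu_t)\Delta\psi_t$ and $\mathcal D=\sigma(S_a,S_{a+m},y_{W^\circ})$. Differentiating (A.2) gives

$$\partial_\psi l_W=\mathbb E_b[\Xi\mid\mathcal D],\qquad -\partial^2_\psi l_W=\mathbb E_b\Big[\sum_tV''(\nu_t)(\Delta\psi_t)^2\,\Big|\,\mathcal D\Big]-\operatorname{Var}_b(\Xi\mid\mathcal D),\tag{A.4}$$

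which proves the upper bound.

For $\mathcal L$, give $S_0$ a mean $b_*$ and apply the same argument to $(b_*,b)$. Then $\omega_t$ is the weight joining $b_*$ to $b_t$. The quantity $\mathbb E_b\sum_t\omega_t$ is the Fisher information about $b_*$ in $y$. It is at most the information in $S_0$, which is $1/T$. ∎

**Proof of Lemma A.2.** Write $Y=\partial_\psi l_W$. The sum of $e^{l_W}$ over $y_{W^\circ}$ does not depend on the interior barrier. Differentiating this sum shows that, given the endpoints, $Y$ has mean zero and $Y^2$ has the same mean as $-\partial_\psi^2l_W$.

Condition on $S_a$ in what follows. The variables $V'(\nu_t)$ are centred and have all moments. By (A.4) and the Marcinkiewicz–Zygmund inequality, $\|Y\|_r\le C_r\|\Delta\psi\|$.

Let $A$ be the event that $y_t=1\{S_a\le b_t\}$ for all $t\in W^\circ$. Its complement requires $\max_{t\in W}|S_t-S_a|\ge D$. Doob's exponential inequality therefore gives $\Pr(A^c)\le Ce^{-D/(C\sqrt m)}$.

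Given the endpoints, $Y$ is constant on $A$ and has mean zero. Thus $\mathbb E|Y|1_A\le\mathbb E|Y|1_{A^c}$, and

$$\mathbb E|Y|\le2\|Y\|_2\Pr(A^c)^{1/2}.$$

The first bound follows from $\mathbb E|Y|^r\le(\mathbb E|Y|)^{1/2}(\mathbb E|Y|^{2r-1})^{1/2}$. For the second, integrate over $S_a$, whose density is at most $T^{-1/2}$. The Markov property gives $\partial_\psi\mathcal L=\mathbb E_b[Y\mid y]$, so Jensen's inequality completes the proof. ∎

**Proof of Lemma A.3.** (a) Let $1_t$ be the $t$th coordinate vector. Lemma A.1 and $(\psi_t-\psi_s)^2\le2\psi_t^2+2\psi_s^2$ give $I_b(\psi)\le2\sum_tI_b(1_t)\psi_t^2$. Lemma A.2 with $W=\{t-1,t,t+1\}$ gives $I_b(1_t)\le C/\sqrt T$.

(b) Assign a pair $s<t$ to the class $(n,j)$ for which $2n-1\le t-s<4n-1$ and $j=\lfloor t/n\rfloor$. Then $s,t\in I_{nj}$ and $1\le s\le(j-1)n$.

Let $\chi$ equal one on $[jn,(j+1)n]$, vanish outside $((j-1)n,(j+2)n)$, and be linear in between. Every pair in the class has $\chi_t-\chi_s=1$, and $\|\Delta\chi\|^2=2/n$. Since all weights are nonnegative, Lemma A.2 gives

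$$\sum_{(s,t)\text{ in class }(n,j)}\mathbb E_b\omega_{st}\le I_b(\chi)\le\frac Cn\cdot\frac{\sqrt n+\operatorname{osc}(b,I_{nj})}{\sqrt T}.$$

Multiply by $\operatorname{osc}(\psi,I_{nj})^2$, sum over classes, and add the terms $\omega_t\psi_t^2$. ∎

**Proof of Lemma A.4.** We use the following form of Theorem 4.1 of Brascamp and Lieb (1976). Suppose a density is proportional to $e^{-\Psi}$ on a convex set, with $\Psi$ convex and $C^2$. If $Y\in C^1\cap L^2$ satisfies $(\partial_\alpha Y)^2\le R\,\partial^2_\alpha\Psi$ for all directions $\alpha$ and some function $R$, then $\operatorname{Var}Y\le\mathbb ER$. This follows from the strictly convex case on the whole space by adding a convex penalty and passing to the limit.

Take $Y=\partial_\psi\mathcal L^+$. Since $\psi$ vanishes on the grid, $\partial_\psi\mathcal L=\mathbb E_b[Y\mid y]$, so the quantity to be bounded is $\mathbb E_b\operatorname{Var}_b(Y\mid y)$. Given $y$, the skeleton has density proportional to $e^{-\Psi}$ on a product of intervals, where $\Psi=S_0^2/(2T)-\mathcal L^+$. This function is convex by Lemma A.1.

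Let $\alpha$ be a direction supported on the grid. In the next display, sums run over blocks $W$, endpoints $i$ of $W$, and $t\in W^\circ$. By Lemma A.1 and the Cauchy–Schwarz inequality,

$$(\partial_\alpha Y)^2=\Big(\sum\omega^W_{it}\alpha_i\psi_t\Big)^2\le\Big(\sum\omega^W_{it}\psi_t^2\Big)\Big(\sum\omega^W_{it}\alpha_i^2\Big)\le\Big(\sum\omega^W_{it}\psi_t^2\Big)\partial_\alpha^2\Psi .$$

Hence $\mathbb E_b\operatorname{Var}_b(Y\mid y)\le\mathbb E_b\sum\omega^W_{it}\psi_t^2$.

Within one block, put $\chi_t=\min\{1,d(t)/n\}$, so that $\|\Delta\chi\|^2\le2/n$. Lemmas A.1 and A.2 give

$$\mathbb E_b\sum_i\sum_{t:\,d(t)\ge n}\omega_{it}^W\le-\mathbb E_b\partial^2_\chi l_W=\mathbb E_b(\partial_\chi l_W)^2\le\frac Cn\cdot\frac{\sqrt M+\operatorname{osc}(b,W)}{\sqrt T}.$$

Group the interior dates according to $n\le d(t)<2n$ and sum. ∎

**Proof of Lemma A.5.** Constants in this proof may depend on $M$. For $\delta>0$, put

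$$D_j(u,\boldsymbol\nu)=G(u,\boldsymbol\nu,\mathbf v_j)-\mu_G\varphi_{\delta^2T}(u),\qquad D_j=D_j(U_{jM},\boldsymbol\nu_j).$$

We first show that $T^{-1/2}\sum_jD_j\to0$ in probability as $T\to\infty$ and then $\delta\to0$.

Condition on $z$. Write $m_j(u)=\|D_j(u,\boldsymbol\nu_j)\|_2$, $R_j=(1+\|\mathbf v_j\|)^4$ and $\gamma_j=\bar G(\mathbf v_j)-\mu_G$. Then $\mathbb ER_j^2\le C$ and, for large $T$, (A.3) gives

$$\int m_j\le CR_j,\qquad\int m_j^2\le CR_j^2,\qquad\int|u|m_j(u)\,du\le C(R_j+\delta\sqrt T).$$

In $T^{-1}\sum_{i,j}\mathbb E^*[D_iD_j\mid z]$, the terms with $|i-j|\le1$ contribute at most $CT^{-3/2}\sum_jR_j^2=o_P(1)$.

Let $q_t$ be the density of $S_t$ and $g_m$ the $m$-fold convolution of $g$. For $j\ge i+2$,

$$\mathbb E^*[D_iD_j\mid z]=\iint\mathbb E\big[D_i(u,\boldsymbol\nu_i)\,k_{ij}\big]\,\mathbb E\big[D_j(u',\boldsymbol\nu_j)\big]\,du\,du',$$

where the expectations on the right are over the innovations, and

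$$k_{ij}=q_{iM}(b^0_{iM}-u)\,g_{(j-i-1)M}\big(b^0_{jM}-b^0_{iM}+u-u'-\mathbf 1^\top\boldsymbol\nu_i\big).$$

The characteristic function of $g$ is integrable because $g''\in L^1$. The local limit theorem (Feller, 1971, Section XV.5) therefore gives $\sup_x|\sqrt m\,g_m(x)-\varphi_1(x/\sqrt m)|\to0$. In particular, $g_m\le C/\sqrt m$. For $\eta>0$, the pairs with $2M\le(j-i)M\le\eta T$ thus contribute a term with mean absolute value at most $C\sqrt\eta$.

Since $\varphi_1$ is bounded and Lipschitz, the central limit theorem gives $\sqrt Tq_t(x)=\varphi_{1+t/T}(x/\sqrt T)+o(1)$ uniformly in $x$ and $t\le T$. For the remaining pairs, it follows that

$$|Tk_{ij}-\Phi_{ij}|\le C_\eta\Big\{o(1)+\frac{|u|+|u'|+|\mathbf 1^\top\boldsymbol\nu_i|}{\sqrt T}\Big\},$$

$$\Phi_{ij}=\varphi_{1+iM/T}\Big(\frac{b^0_{iM}}{\sqrt T}\Big)\varphi_{(j-i)M/T}\Big(\frac{b^0_{jM}-b^0_{iM}}{\sqrt T}\Big).$$

Consequently,

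$$\big|T\,\mathbb E^*[D_iD_j\mid z]-\gamma_i\gamma_j\Phi_{ij}\big|\le C_\eta\{\delta+o(1)\}R_iR_j .$$

By Assumption 2, $\|\Delta z_t-v_t\|_8\le C/\sqrt T$. Also, $\bar G$ is continuous with at most cubic growth. The ergodic theorem for the blocks of $\{v_t\}$ then yields $\max_l|\sum_{j\le l}\gamma_j|=o_P(T)$.

On $(j-i)M>\eta T$, the array $\Phi_{ij}$ is bounded and stochastically equicontinuous in $jM/T$, uniformly in $i$. Approximating it by step functions of $jM/T$ shows that $T^{-2}\sum\gamma_i\gamma_j\Phi_{ij}=o_P(1)$ over these pairs. Letting $T\to\infty$, $\delta\to0$ and $\eta\to0$ in that order proves the claim.

We have thus approximated $T^{-1/2}\sum_jG(U_{jM},\boldsymbol\nu_j,\mathbf v_j)$ by $(\mu_G/M)L_{T,\delta}$, where

$$L_{T,\delta}=\frac MT\sum_j\varphi_{\delta^2}(U_{jM}/\sqrt T).$$

Now let $G$ count the sign changes of $U$ in a block. It satisfies (A.3) because $\nu_t$ has exponential tails. Since $\int|1\{u+s\ge0\}-1\{u\ge0\}|\,du=|s|$, it has continuous $\bar G$ and $\mu_G=M\mu$. So $\bar K_T$ is approximated by $\mu L_{T,\delta}$, and the first assertion follows.

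Jointly with the convergence of $T^{-1/2}U_{\lfloor T\cdot\rfloor}$ to $\mathcal U$, we have $L_{T,\delta}\xrightarrow{D}\int_0^1\varphi_{\delta^2}(\mathcal U(r))\,dr$. By the Cameron–Martin theorem, applied conditionally on $Z$, the law of $\mathcal U$ is equivalent to that of $\beta^\top Z_0+\beta^\top B-\mathcal W$. This is a nondegenerate Brownian motion with an independent starting point. Its occupation density is continuous, so the integral tends to $L$ almost surely as $\delta\to0$. ∎

**Proof of Lemma A.6.** Put $c_t=c(S_{t-1}+\beta_0)/T$, and let $q^0_T$ be the true density of $S_0/\sqrt T$. Then

$$\log\frac{d\mathbb P}{d\mathbb P^*}=\log\frac{q_T^0}{\varphi_1}\Big(\frac{S_0}{\sqrt T}\Big)+\sum_t\{V(\Delta S_t)-V(\Delta S_t+c_t)\}.\tag{A.5}$$

The first term is tight under both laws by Assumption 1.2. Under either law, with $\nu_t$ its own innovations, the $t$th summand differs from $-c_tV'(\nu_t)$ by at most $\kappa c_t^2/2$. Under both laws, $\sum_tc_t^2=O_P(1)$. Thus the martingale $\sum_tc_tV'(\nu_t)$ is tight, and so is (A.5). ∎

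**Proof of Lemma A.7.** By Lemma A.6, it suffices to prove (a) and (b) under $\mathbb P^*$. Put $Y_j=\partial_\psi l_{W_j}(b^0)$. Given $\mathcal S$, the blocks are independent and the $Y_j$ have mean zero.

(a) By translation invariance, $\sqrt T\,\mathbb E^*[Y_j^2\mid\mathcal S]=G(U_{jM},\boldsymbol\nu_j,\mathbf v_j)$ for a function $G$ that depends on neither $j$ nor $T$. Lemma A.2 with $r=4$ gives (A.3). The function $G$ is continuous in $\mathbf v$, and (A.3) supplies the uniform integrability and domination that make $\bar G$ continuous. Apply Lemma A.5, and define $\mathcal J_M$ by $\theta^\top\mathcal J_M\theta=\mu_G/(M\mu)$.

(b) Let $p_\tau$ be the conditional probability function of the interior outcomes of block $j$ under the barrier $b^0+\tau\psi$. With dots denoting derivatives in $\tau$,

$$\partial_\tau^2\sqrt{p_\tau}=\tfrac12\sqrt{p_\tau}\,(\ddot l+\dot l^2/2).$$

Lemma A.1 gives $\mathbb E_\tau\ddot l^2\le\kappa\|\Delta\psi\|^2\mathbb E_\tau\dot l^2$, with the norm taken over the block. By Lemma A.2, the mean of $\ddot l^2+\dot l^4$ is $O(T^{-3/2})$, uniformly in $j$ and $\tau\in[0,1]$. The law of the skeleton does not depend on $\tau$. Taylor's formula therefore shows that $A_j=2(\sqrt{p_1/p_0}-1)$ satisfies

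$$\sum_j\mathbb E^*\big[(A_j-Y_j)^2+Y_j^4\big]=O(T^{-1/2}).\tag{A.6}$$

It follows that $\max_j|A_j|=o_P(1)$, and that both $\sum A_j^2$ and $\sum\mathbb E^*[A_j^2\mid\mathcal S]$ equal $\sigma^2_{T,M}+o_P(1)$. Moreover, $\mathbb E^*[A_j\mid\mathcal S]=-\frac14\mathbb E^*[A_j^2\mid\mathcal S]$. Conditional independence and (A.6) give

$$\sum A_j=\sum Y_j-\tfrac14\sigma_{T,M}^2+o_P(1).$$

The log-likelihood ratio is $2\sum\log(1+A_j/2)=\sum A_j-\frac14\sum A_j^2+o_P(1)$, which proves (b).

(c) Call block $j$ *active* if $|U_{jM}|\le T^{1/4}$. Under $\mathbb P^*$, this has probability $O(T^{-1/4})$. By (A.3), the inactive blocks contribute $O(T^{-1/4})$ to $\sum\mathbb E^*Y_j^2$. We may therefore replace $\theta^\top\xi_{T,M}$ and $\sigma^2_{T,M}$ by the corresponding sums $Y'$ and $\sigma'^2$ over active blocks. By Lemma A.5 with $G=1\{|u|\le1\}$, we may replace $\phi(\bar K_T)$ by a bounded $\mathcal S$-measurable variable $\phi_T$. Contiguity permits these replacements under $\mathbb P$.

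Let $\mathcal S'$ be generated by $\mathcal S$ and the paths of $S$ in inactive blocks. Under $\mathbb P^*$, this enlargement does not change the conditional law of the active blocks. By (A.6) and Lyapunov's theorem,

$$\mathbb E^*[e^{\mathrm iY'}\mid\mathcal S']-e^{-\sigma'^2/2}=o_P(1).\tag{A.7}$$

Whether a block is active is known at its start, and the Cauchy–Schwarz inequality gives $\mathbb E^*\sum_{t\text{ active}}c_t^2=O(T^{-1/8})$. The active dates therefore contribute $o_P(1)$ to (A.5). Hence $\mathcal G=d\mathbb P/d\mathbb P^*$ equals $\mathcal G'\{1+o_P(1)\}$ for an $\mathcal S'$-measurable $\mathcal G'$.

For fixed $R$, (A.7) gives $\mathbb E^*[(\mathcal G'\wedge R)\phi_T(e^{\mathrm iY'}-e^{-\sigma'^2/2})]\to0$. Also,

$$\mathbb E^*|\mathcal G-\mathcal G'\wedge R|\le\mathbb P(\mathcal G>R)+o(1).$$

Letting $R\to\infty$ proves (c).

(d) Consider the block $\{0,\dots,M\}$ with fixed regressor increments. Let $\mathbb M$ be the $\sigma$-finite law under which $U_0$ has Lebesgue measure and $\Delta U_t=\Delta b_t-\nu_t$. Every $U_t$ then has Lebesgue measure. By Lemma A.1, the function $\bar G$ in (a) satisfies

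$$\bar G\ge\sum_{t=3}^{M-2}(\theta^\top\Delta\zeta_t)^2\int\omega^W_{t-1,t}\,d\mathbb M .$$

We claim that the integral is at least $1/C_R$ whenever $|\Delta b_{t-1}|,|\Delta b_t|,|\Delta b_{t+1}|\le R$, with $C_R$ independent of $M$.

Let $q=e^{l_W}$ be the $\mathbb M$-density of the block data $(U_0,U_M,y_1,\dots,y_{M-1})$. Consider data with $y_{t-1}=0$ and $y_t=1$. Let $q(u,u')$ be their joint density with $(U_{t-1},U_t)$ on $u\le0\le u'$. It has the form $q_1(u)g(\Delta b_t+u-u')q_2(u')$. Differentiating in the limits of integration $b_{t-1}$ and $b_t$ gives

$$q^2\omega^W_{t-1,t}=\iint\{q(u,0)q(0,u')-q(0,0)q(u,u')\}\,du\,du'=q(0,0)\iint q(u,u')\chi(u,u')\,du\,du',$$

where

$$\chi(u,u')=\frac{g(\Delta b_t+u)\,g(\Delta b_t-u')}{g(\Delta b_t)\,g(\Delta b_t+u-u')}-1 .$$

Strict log-concavity makes $\chi$ positive for $u<0<u'$.

Let $q_A$ be the density of the block data restricted to the event

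$$A=\{|U_{t-2}|\le1,\ -2\le U_{t-1}\le-1,\ 1\le U_t\le2,\ |U_{t+1}|\le1\}.$$

On $A$, we have $\chi\ge1/C_R$, so the last double integral is at least $q_A/C_R$. Next, $g$ is bounded above, and bounded below on compact sets. Comparing the three factors of $g$ that involve $U_{t-1}$ or $U_t$ gives $q(0,0)\ge q_A/C_R$. By the Cauchy–Schwarz inequality,

$$\int\omega^W_{t-1,t}\,d\mathbb M\ge\frac1{C_R}\int\frac{q_A^2}q\ge\frac1{C_R}\,\frac{\mathbb M(A)^2}{\mathbb M(y_{t-1}=0,y_t=1)} .$$

Here $\mathbb M(A)\ge1/C_R$, and the denominator is $\mathbb E(\Delta b_t-\nu_t)_+\le R+1$. This proves the claim.

With increments $v_1,\dots,v_M$, we have $\Delta\zeta_t=v_t-\bar v$, where the block mean satisfies $\|\bar v\|_2\le C/\sqrt M$. Uniformly over unit vectors $\theta$,

$$\theta^\top\mathcal J_M\theta\ge\frac1{\mu C_R}\mathbb E\Big[(\theta^\top v_2)^2\,1\Big\{\max_{1\le s\le3}|\beta^\top v_s|\le R\Big\}\Big]-o(1)\quad\text{as }M\to\infty .$$

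Since $\Sigma_v$ is positive definite, a large fixed $R$ proves (d). ∎

### A.2 Proofs of the main theorems

**Proof of Lemma 2.1.** Let $\Pi$ project onto the column space of $\Lambda$. Assumption 3 gives $\|E\|^2=O_P(NT)$ and $\|E\Pi\|^2=O_P(T)$. The limit of $T^{-2}F^\top F$ is nonsingular almost surely, because every nonzero combination of the limiting factors has positive quadratic variation. By Weyl's inequality, the $d_0$th singular value $s$ of $X$ satisfies $1/s=O_P(N^{-1/2}T^{-1})$.

Since $(I-\Pi)X^\top=(I-\Pi)E^\top$, the singular value decomposition of $X$ gives

$$N^{-1/2}\|(I-\Pi)\tilde\Lambda\|\le\|E\|/s=O_P(T^{-1/2}).$$

This implies that $H$ and $H^{-1}$ are $O_P(1)$. Finally, $\tilde F-FH=E\tilde\Lambda/N$, and

$$\frac{\|E\tilde\Lambda\|^2}{N^2}\le\frac{2\|E\Pi\|^2}{N}+\frac{2\|E\|^2\|(I-\Pi)\tilde\Lambda\|^2}{N^2}=O_P(T/N+1).$$

The last display also applies to the errors dated $T<t\le2T$. ∎

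**Proof of Lemma 2.2.** The law of $\mathcal U$ is equivalent to that of a Brownian motion with an independent starting point. Hence $\{L>0\}$ has positive probability and coincides almost surely with $\{\min\mathcal U\le0\le\max\mathcal U\}$. By Lemma A.5 and the portmanteau theorem,

$$\limsup_T\mathbb P^*(1\le K_T\le\eta\sqrt T)\le\Pr(0<\mu L\le\eta)\to0\quad\text{as }\eta\to0 .$$

This proves all the assertions under $\mathbb P^*$. Mutual contiguity transfers those in the first sentence of the lemma to $\mathbb P$. ∎

**Proof of Theorem 1.** Both estimators are linearly equivariant, so we use the regressors $\hat z_t$.

(a) Let $m_T=T^{-3/2}\sum_t(y_t-\bar y)\hat z_t$. If $m_T\ne0$, then $K_T\ge1$. At the best intercept-only fit, the gradient of the static log-likelihood is zero in the intercept and a positive multiple of $m_T$ in the slope. By concavity, every better fit has a slope $\gamma$ with $\gamma^\top m_T>0$.

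Under $\mathbb P^*$, Lemma 2.1 and the continuous mapping theorem give

$$m_T\xrightarrow{D}m_\infty=\int_0^11\{\mathcal U\ge0\}\Big(Z-\int_0^1Z\Big).$$

The function $Y=\beta^\top(Z-\int Z)$ is nonzero and integrates to zero, so its negative part satisfies $\int Y_->0$. Given $Z$, the process $\mathcal U$ has full support in $C[0,1]$. With positive probability it is therefore uniformly within $\frac12\int Y_-$ of $-Y$, and in that case $\beta^\top m_\infty\le-\frac12\int Y_-<0$.

So, for some $\eta>0$, the event $\{\beta^\top m_T<-\eta,\ \|m_T\|<1/\eta\}$ has probability bounded away from zero for large $T$. By Lemma A.6, this also holds under $\mathbb P$. On this event, $\gamma^\top m_T>0$ forces the unit vectors along $\gamma$ and $\beta$ to be at least $\eta^2/\|\beta\|$ apart.

(b) Apply Lemma A.5 to each coordinate of the block sum of $\Delta z_t\Delta y_t$. Since $\int(1\{u+s\ge0\}-1\{u\ge0\})\,du=s$, we obtain $\mu_G=M\Sigma_v\beta$. Thus

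$$T^{-1/2}\sum_t\Delta z_t\Delta y_t=\bar K_T\Sigma_v\beta/\mu+o_P(1).$$

By the Cauchy–Schwarz inequality and Lemma 2.1, replacing $z$ by $\hat z$ changes the left side by $T^{-1/2}K_T^{1/2}o_P(T^{1/4})=o_P(1)$. Also, $T^{-1}\sum\Delta\hat z_t\Delta\hat z_t^\top\xrightarrow{P}\Sigma_v$. Lemmas A.6 and 2.2 complete the proof. ∎

**Proof of Theorem 2.** Call $r_{T,M}$ *negligible* if $\lim_M\limsup_T\mathbb P^*(|r_{T,M}|>\eta)=0$ for every $\eta>0$. By contiguity and a diagonal argument, this property then also holds under $\mathbb P$. Fix $\theta$, and put

$$\psi=T^{-1/4}\theta^\top\zeta,\qquad\bar\psi=T^{-1/4}\theta^\top\bar z,\qquad b^1=b^0+\psi,\qquad b^2=b^1+\bar\psi=\beta_\theta^\top z .$$

Constants in this proof do not depend on $M$.

*Step 1: information bounds.* For $r>2$, an $L^r$ bound of order $\sqrt n$ on all sums of $n$ consecutive terms implies the same bound on their running maxima (Móricz, 1976). With Gronwall's inequality, Assumption 2 thus gives $\|\max_t\|z_t\|\|_8\le C\sqrt T$. For an interval $I$ of length at most $6n$, it also gives

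$$\|\operatorname{osc}(z,I)\|_8\le C\sqrt n,\qquad\|\operatorname{osc}(\bar z,I)\|_8\le C\min\{\sqrt n,\ n/\sqrt M\}.$$

Hence $\zeta$, and each barrier $b$ on the segments $[b^0,b^1]$ and $[b^1,b^2]$, has oscillation on $I$ of $L^8$ norm at most $C\sqrt n$. Recall that $\zeta$ vanishes on the grid. Lemmas A.3(b) and A.4 and Hölder's inequality give, for each such $b$,

$$\mathbb EI_b(\bar\psi)\le CT^{-1/2}+C\sum_{n\text{ dyadic}}n^{-1/2}\min\{1,n/M\}\le CM^{-1/2},\tag{A.8}$$

$$\mathbb E\,\mathbb E_b(\partial_\psi\mathcal L^+-\partial_\psi\mathcal L)^2\le CM^{-1/2}\log M .\tag{A.9}$$

In the same way, $\mathbb EI_{b^0}(\psi+\bar\psi)\le C$. Consequently,

$$\mathbb E^*\|\xi_T\|^2\le C,\qquad\mathbb E^*\|\xi_T-\xi_{T,M}\|^2\le CM^{-1/2}\log M,\qquad\mathbb E^*\sigma^2_{T,M}\le C.\tag{A.10}$$

*Step 2: hiding the skeleton.* For $\tau\in[0,1]$, put

$$\mathcal R^+(\tau)=\mathcal L^+(b^0+\tau\psi)-\mathcal L^+(b^0),\qquad\mathcal R(\tau)=\mathcal L(b^0+\tau\psi)-\mathcal L(b^0).$$

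Since $\psi$ vanishes on the grid, $\mathcal R^+(\tau)$ is the log-likelihood ratio for $y$ and the skeleton together. Lemma A.7(b) and (A.10) give $\limsup_T\mathbb P^*(|\mathcal R^+(1)|>R)\le C/R$.

The function $\mathcal R^+$ is concave and vanishes at zero. On $\{\mathcal R^+(1)\ge-R\}$ it is therefore at least $-R$ throughout $[0,1]$. Changing measure at each $\tau$ and using (A.9),

$$\mathbb E^*\big[|\mathcal R^+(1)-\mathcal R(1)|;\ \mathcal R^+(1)\ge-R\big]\le e^R\int_0^1\mathbb E\,\mathbb E_{b^0+\tau\psi}|\partial_\psi\mathcal L^+-\partial_\psi\mathcal L|\,d\tau\le Ce^R\frac{\sqrt{\log M}}{M^{1/4}} .$$

Letting $T$, $M$ and $R$ tend to infinity in that order shows that $\mathcal R^+(1)-\mathcal R(1)$ is negligible.

*Step 3: restoring the interpolated part.* By (A.1) and (A.8),

$$\mathbb E^*\big|e^{\mathcal L(b^2)-\mathcal L(b^0)}-e^{\mathcal R(1)}\big|=\mathbb E\sum_y|P_{b^2}(y)-P_{b^1}(y)|\le CM^{-1/4}.$$

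By Step 2, $\mathcal R(1)$ is bounded in probability as $T$ and then $M$ tend to infinity. So $\mathcal L(b^2)-\mathcal L(b^0)-\mathcal R(1)$ is negligible. Combining this with Lemma A.7(a), (b) and (A.10),

$$\ell(\beta_\theta)-\ell(\beta)=\theta^\top\xi_T-\tfrac12\bar K_T\theta^\top\mathcal J_M\theta+r_{T,M},\tag{A.11}$$

where $r_{T,M}$ is negligible.

*Step 4: the limit in $M$.* Subtracting (A.11) for two values $M$ and $M'$ gives

$$\bar K_T\theta^\top(\mathcal J_M-\mathcal J_{M'})\theta=2(r_{T,M}-r_{T,M'}).$$

By Lemma 2.2, $\liminf_T\mathbb P^*(\bar K_T>\eta)>0$ for some $\eta>0$. The nonrandom sequence $\theta^\top\mathcal J_M\theta$ is therefore Cauchy for every $\theta$. Let $\mathcal J=\lim_M\mathcal J_M$, which is positive definite by Lemma A.7(d).

Now (A.11) gives the first expansion for fixed $\theta$, under both laws. Letting $M\to\infty$ in Lemma A.7(c) and using (A.10) gives

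$$\mathbb E\big[\phi(\bar K_T)\{e^{\mathrm i\theta^\top\xi_T}-e^{-\bar K_T\theta^\top\mathcal J\theta/2}\}\big]\to0 .$$

This identifies the weak limits. Tightness follows from (A.10), Lemma A.5 and contiguity.

*Step 5: estimated factors and uniformity.* We have $\tilde\ell(\tilde H\beta_\theta)=\mathcal L(\beta_\theta^\top\hat z)$, and $(z,X)$ is independent of $S$. By (A.1) and Lemmas A.3(a) and 2.1,

$$\mathbb E^*\Big[\big|e^{\tilde\ell(\tilde H\beta_\theta)-\ell(\beta)}-e^{\ell(\beta_\theta)-\ell(\beta)}\big|\,\Big|\,z,X\Big]\le C\Big(T^{-1/2}\sum_t\|\hat z_t-z_t\|^2\Big)^{1/2}=o_P(1).$$

Since $\ell(\beta_\theta)-\ell(\beta)=O_P(1)$, the second expansion follows for fixed $\theta$, again under both laws.

Pointwise convergence in probability of concave functions to a nonrandom limit is uniform on compact sets (Pollard, 1991). On $\{\bar K_T\le R\}$, apply this result to the concave function

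$$\ell(\beta_\theta)-\ell(\beta)-\theta^\top\xi_T-\tfrac12(R-\bar K_T)\theta^\top\mathcal J\theta,$$

and to its analogue with $\tilde\ell(\tilde H\beta_\theta)$. Then let $R\to\infty$. ∎

**Proof of Theorem 3.** Given $K_T\ge1$, Lemma 2.2 shows that the quadratic in Theorem 2 has curvature bounded above and away from zero in probability. Concavity and uniform approximation imply that a maximizer exists with probability tending to one, and that

$$T^{1/4}(\tilde H^{-1}\widehat\beta-\beta)=(\bar K_T\mathcal J)^{-1}\xi_T+o_P(1).$$

By Lemma 2.2, the events $\{\bar K_T>\eta\}$ approximate $\{K_T\ge1\}$ as $\eta\to0$. Theorem 2 therefore gives $\bar K_T^{-1/2}\xi_T\xrightarrow{D}\mathcal N(0,\mathcal J)$ conditionally on $K_T\ge1$. This proves the first part of (a). Taking second differences of the uniform expansion gives $\widehat{\mathcal J}=(\tilde H^{-1})^\top\mathcal J\tilde H^{-1}+o_P(1)$.

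Each hypothesis in (b) restricts $\theta$ to a nonrandom subspace. Up to $o_P(1)$, the likelihood ratio statistic is the squared length of a fixed orthogonal projection of $(\bar K_T\mathcal J)^{-1/2}\xi_T$. The rank of the projection is the number of restrictions, which proves (b).

For (c), the law of $(z,X)$ does not involve $\beta$. Under $\mathbb P^*$, the exact log-likelihood ratio for $(y,z,X)$ is thus $\ell(\beta_\theta)-\ell(\beta)$. The limiting likelihood ratio has conditional mean one given $L$. By Le Cam's third lemma and Lemma 2.2, $\mathbb P^*_{\beta_\theta}(K_T\ge1)\to\Pr(L>0)$.

The experiments conditioned on $K_T\ge1$ consequently have the same expansion. They are LAMN with almost surely positive definite information $\mu L\mathcal J$. For such experiments, the local asymptotic minimax risk is at least the expected loss of a centred mixed normal vector whose conditional covariance is the inverse information (Jeganathan, 1983; Le Cam and Yang, 2000, Section 6.6). This is the stated bound.

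Finally, under $\beta_{\theta_T}$ with $\theta_T\to\theta$, the third lemma leaves the law of $L$ unchanged and gives $\xi\mid L\sim\mathcal N(\mu L\mathcal J\theta,\mu L\mathcal J)$. The limit law of $T^{1/4}(\tilde H^{-1}\widehat\beta-\beta_{\theta_T})$ is therefore the one in the bound, for every such sequence. ∎

**Proof of Theorem 4.** Write $\widehat P=P_{\widehat\beta^\top\tilde z}$. For $T\le t\le2T$, put

$$\mathcal M_t=\frac{\widehat P(y_{T+1},\dots,y_t\mid y_1,\dots,y_T)}{\mathbb P(y_{T+1},\dots,y_t\mid z,y_1,\dots,y_T)} .$$

The preceding proofs apply unchanged if the variance of $S_0$ is any fixed positive multiple of the sample size. Lemma 2.1 also covers dates up to $2T$. So Theorem 2 and Lemma A.6 hold for both sample sizes $n=T$ and $n=2T$. Given $K_T\ge1$, Theorem 3(a) and the uniform expansion yield

$$\log\widehat P(y_1,\dots,y_n)=\log P_{b^0}(y_1,\dots,y_n)+O_P(1)=\log\mathbb P(y_1,\dots,y_n\mid z)+O_P(1),$$

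where the second equality follows from mutual contiguity. Hence $\log\mathcal M_{2T}=O_P(1)$.

Take any nonrandom partition $T=t_0<\dots<t_J=2T$, and define

$$\varrho_i=\mathbb E\big[(\mathcal M_{t_i}/\mathcal M_{t_{i-1}})^{1/2}\,\big|\,z,X,y_1,\dots,y_{t_{i-1}}\big].$$

This is the Hellinger affinity between the estimated and true predictive laws of the outcomes in $(t_{i-1},t_i]$. The variable $\mathcal M_{2T}^{1/2}/\prod_i\varrho_i$ has mean one. Markov's inequality therefore gives

$$\sum_i(1-\varrho_i)\le-\sum_i\log\varrho_i\le-\tfrac12\log\mathcal M_{2T}+O_P(1)=O_P(1).$$

The squared total variation distance between the two predictive laws is at most $2(1-\varrho_i)$. Thus $(\widehat p_{t_i}-p_{t_i})^2\le2(1-\varrho_i)$ whenever $t_i-t_{i-1}=h^*$. Summing over the $h^*$ partitions whose interior points form one residue class modulo $h^*$ completes the proof. ∎
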